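# Under Overlap, Back-door Adjustment Is Complete for Fixed-Stage Unified Covariate Adjustment, but Not for All Identifiable Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal estimators have been extended from back-door adjustment to ever larger classes, including the unified covariate adjustment (UCA) of Jung, Tian and Bareinboim. We ask whether the larger classes are harder to estimate. For records of $d$ bits and a bounded outcome, we prove that every UCA with a fixed number of stages and bounded full-history density ratios equals, up to error $\varepsilon$, an affine function of **one back-door adjustment** on randomly recoded records. The recoding fits no nuisance function and has cost polynomial in $d$ and $1/\varepsilon$. With two-sided ratio bounds and fixed accuracy, the cost is polynomial for any number of stages. Under a stronger weak-dependence condition, every identifiable effect in a fixed graph also reduces to a back-door adjustment. Bounded weights alone do not suffice: for an identifiable effect on five variables, every such reduction has exponential cost. Finally, approximating a fixed-stage UCA under overlap from sampling circuits is complete for statistical zero knowledge.

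## 1 Introduction

Identification theory turns a causal query into a formula in observed distributions (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Estimation theory has treated these formulas one class at a time. The simplest is the back-door adjustment (BD). The sequential back-door adjustment (SBD), the front-door adjustment (FD) and Tian's adjustment each received their own estimators (Bang and Robins, 2005; Fulcher et al., 2020; Bhattacharya et al., 2022).

Jung et al. (2024) assess this progress by *coverage* and *scalability*. Their class UCA contains all of the estimands above, and their estimator runs in polynomial time apart from the cost of learning its nuisance functions. Those functions grow more numerous and more deeply nested as the class grows. Their analysis therefore leaves open whether wider coverage makes the estimation problem itself harder.

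We study this question through reductions. Suppose we could estimate back-door adjustments with a binary treatment, a binary outcome and propensity between $1/4$ and $3/4$. Which other effects could we then estimate, with no further modeling? Table 1 gives our answers.

| Estimand | Condition | Cost of reduction to BD |
|---|---|---|
| UCA, $m$ stages | ratios at most $C$ | $(2dC/\varepsilon)^{O(m^2)}$ |
| UCA, any number of stages | ratios bounded on both sides | $(2dC/\varepsilon)^{O(\log^3(2C/\varepsilon))}$ |
| Any identifiable effect, fixed graph | weak dependence | $\mathrm{poly}(d)\exp(\mathrm{polylog}(2/\varepsilon))$ |
| A five-variable identifiable effect | bounded weights | $2^{\Omega(d)}$ is necessary |

Table 1: Scope. Records have $d$ bits, the outcome lies in $[0,1]$, and $\varepsilon$ is the accuracy. The first three conditions are Assumptions 1–3.

We make three contributions.

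1. We reduce UCA under overlap to a single BD (Theorem 1), and do the same for every identifiable effect under weak dependence (Theorem 2).
2. We exhibit an identifiable effect with bounded weights that cannot be stably recovered from subexponentially many back-door adjustments, each computed on a recoding of subexponentially many records (Theorem 3).
3. We determine the computational complexity of fixed-stage UCA under overlap. Given sampling circuits, it is complete for statistical zero knowledge, SZK (Theorem 4).

**Notations.** Variables are finite-valued and encoded in bits. We take $0<\varepsilon<1$ and $C\ge1$, and we set $0/0=0$. For a law $P$ of $(Z,X,Y)$ with binary $X$ and $Y$,

$$\mathrm{BD}(P):=\sum_z P(z)\,P(Y=1\mid X=1,z).$$

Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Structural causal models.** We use structural causal models (SCMs) as in Pearl (2000). A directed edge marks an argument of a mechanism, and a bidirected edge marks a shared latent variable.

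**Related work.** Beyond BD, debiased estimators exist for primal-fixable graphs (Guo and Nabi, 2024) and the napkin graph (Guo et al., 2025). Rahman et al. (2024) sample any identifiable effect using a sequence of conditional generative models. These methods learn nuisances tailored to the estimand. Wang and Kwiatkowska (2023) give conditions for exact evaluation on probabilistic circuits. To our knowledge, no earlier work reduces multi-stage adjustment to a single BD.

The closest complexity results are two. Bhattacharyya et al. (2021) derive hardness of evaluating interventional marginals from hardness of testing samplable distributions. Berman et al. (2019) prove that triangular discrimination is SZK-complete. The BD case of Theorem 4 is close to their result, and we likewise pass through entropies. What is new in that theorem is membership in SZK beyond one conditioning set.

Our proofs borrow universal hashing (Carter and Wegman, 1979), the device of guessing a hash length (Valiant and Vazirani, 1986), and expansions in homomorphism densities (Lovász, 2012). Haitner et al. (2010) simulate constant-depth conditional sampling by Arthur–Merlin protocols, which does not give membership in SZK. Random relabeling, used in Theorem 3, is standard in distribution testing.

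## 2 Reduction to Back-door Adjustment

We write UCA so that every stage conditions on the full history.

**Definition 1 (UCA).** *Let $V_1,\dots,V_m$ be nonempty blocks of bits of total length $d$. Let $H_i=(V_1,\dots,V_i)$, and let $Y\in[0,1]$ be part of $V_m$. For each $i$, the source $Q_i$ is a law of $H_i$. Define*

$$\Psi(h_m):=\prod_{i=1}^m Q_i(v_i\mid h_{i-1}),\qquad \psi:=\mathbb E_\Psi[Y],\qquad \pi_i(h_i):=\frac{\Psi(h_i)}{Q_{i+1}(h_i)}\quad(i<m).$$

To put a UCA of Jung et al. in this form, let $V_i$ hold the covariates and the action of stage $i$. A draw from $Q_i$ is a record from the $i$-th source, with the current action redrawn from the known policy. Any history variable that the source holds fixed is replaced by an independent copy.

**Assumption 1 (Overlap).** *$\Psi(h_i)\le C\,Q_{i+1}(h_i)$ for all $i<m$ and all $h_i$.*

These ratios include the copies. If the fixed variables jointly take at most $A$ values, uniform copies increase the ratio for the remaining variables by a factor of at most $A$.

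**Example 1 (FD).** Let $B$ be a baseline covariate, $X$ a binary treatment and $Z$ a mediator. Take $V_1=(B,X)$, $V_2=Z$ and $V_3=Y$. Let $Q_1=P(B,X)$ and $Q_3=P$, and let $Q_2$ be $P(B,Z\mid x)$ with an independent uniform $X$. Then $\psi$ is the front-door adjustment. If $\delta\le P(X=1\mid B,Z)\le1-\delta$, Bayes' rule gives Assumption 1 with $C=\delta^{-2}$. The dependence between $B$ and $Z$ is unrestricted.

To handle a growing number of stages, we use a lower bound as well.

**Assumption 2 (Two-sided overlap).** *Assumption 1 holds. There is also a set $\mathcal S$, given by a circuit of size $\mathrm{poly}(d)$, such that $\Psi(\mathcal S)=1$ and $\pi_i(h_i)\ge1/C$ for all $i<m$ whenever $h_m\in\mathcal S$ and $Q_m(h_m)>0$.*

**Example 2 (SBD).** For a deterministic treatment regime, let $\mathcal S$ be the records that follow it. On $\mathcal S$, each $\pi_i$ is a product of inverse propensities and is at least $1$. Both assumptions hold when the cumulative weight is at most $C$.

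**Definition 2 (Reduction to BD).** *A **recoding** is a randomized program that draws independent source records and outputs $(Z^*,X^*,Y^*)$, with $X^*$ and $Y^*$ binary. Its output law $P^*$ must satisfy $1/4\le P^*(X^*=1\mid Z^*)\le3/4$. A functional $\psi$ **reduces to BD** with accuracy $\varepsilon$ and cost $s$ if there are a recoding and numbers $\alpha,\beta$, with $|\beta|\le s$, such that*

$$\bigl|\psi-\alpha-\beta\,\mathrm{BD}(P^*)\bigr|\le\varepsilon$$

*for all sources in the class considered. The recoding runs in time $s$. It and the two numbers are constructed in time $s$ without seeing the sources.*

An estimate of $\mathrm{BD}(P^*)$ within $\varepsilon/s$ thus gives $\psi$ within $2\varepsilon$.

**Theorem 1 (Completeness of BD for UCA).** *UCA reduces to BD with accuracy $\varepsilon$ and cost*

1. *$(2dC/\varepsilon)^{O(m^2)}$ under Assumption 1;*
2. *$(2dC/\varepsilon)^{O(\log^3(2C/\varepsilon))}$ under Assumption 2, for every $m$.*

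*In both cases each recoded record uses at most one source record.*

The obstacle is that UCA multiplies ratios taken at several different histories, while BD conditions on one covariate. Conditioning on the longest history does not reveal the ratios at the shorter ones.

Algorithm 1 removes this obstacle. It hashes each history and replaces everything after a chosen stage with noise. When the total hash length up to each stage slightly exceeds the surprisal of that history, all truncations have polynomially comparable densities at the same string. That one string then carries the ratios of every stage. The surprisals are unknown, so we sum over lengths against a kernel whose total mass is almost independent of them.

> **Algorithm 1: Hash-Chain**
>
> **Input:** lengths $\ell_1,\dots,\ell_r$, a stage $j\in\{0,\dots,r\}$, and a record with nested histories $H_1,\dots,H_r$.
>
> 1. Draw independent uniform linear maps $g_i:\mathbb F_2^d\to\mathbb F_2^{\ell_i}$.
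> 2. Set $w_i=g_i(H_i)$ for $i\le j$. Draw $w_i$ uniformly for $i>j$.
> 3. **Return** $(g_1,\dots,g_r;w_1,\dots,w_r)$.

Hashing does not preserve smoothness or sparsity. Theorem 1 compares the problems themselves, and it does not say that a particular learner will perform well on recoded data.

Under a stronger condition, the reduction extends to all identifiable effects.

**Assumption 3 (Weak dependence).** *$P(v)>0$ and $\Lambda^{-1}\le P(v)/\prod_iP(v_i)\le\Lambda$ for all $v$ in the product of the variables' domains, and $P(x)\ge\Lambda^{-1}$.*

**Theorem 2 (All identifiable effects).** *Fix $\Lambda$ and a graph in which $P(y\mid\mathrm{do}(x))$ is identifiable from $P$, with $Y\in[0,1]$. Under Assumption 3, $\mathbb E[Y\mid\mathrm{do}(x)]$ reduces to BD with accuracy $\varepsilon$ and cost $\mathrm{poly}(d)\exp(O(\log^{c}(2/\varepsilon)))$. The constants depend only on the graph and $\Lambda$.*

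This recoding needs no hashing. It reassembles coordinates of independent records, the operation that Jung et al. call empirical bifurcation.

## 3 An Identifiable Effect beyond Back-door Adjustment

The napkin estimand is the usual example outside UCA. With discrete treatment and trapdoor variables, however, it is a quotient of two BDs. We give an effect for which no comparable construction exists.

Let $W,Z\in\{0,1\}^d$ and let $R,X,Y$ be binary. The graph $\mathcal G^*$ has edges

$$W\to R,\qquad R\to Z,X,Y,\qquad Z\to X,Y,\qquad X\to Y,\qquad W\leftrightarrow Z,X,Y.$$

Here $W$ is a back-door set for $R$. After $\mathrm{do}(R=1)$, the vertex $W$ has no children and $Z$ is a back-door set for $X$. Hence

$$\psi^*:=\mathbb E[Y\mid\mathrm{do}(R=1,X=1)]=\mathrm{BD}(q),\qquad q(z,x,y):=\sum_wP(w)P(z,x,y\mid w,R=1).$$

Its inverse-probability weight is at most $12$ when

$$\tfrac14\le P(R=1\mid W)\le\tfrac12,\qquad \tfrac13\le q(X=1\mid Z)\le\tfrac12. \tag{1}$$

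**Theorem 3 (Separation).** *Let $d$ be sufficiently large. Take any family of at most $2^{d/100}$ recodings, each using at most $2^{d/100}$ records from $P$ and unlimited computation. There are two SCMs with graph $\mathcal G^*$, both satisfying* (1), *whose effects $\psi^*$ are $2/5$ and $3/5$, while their values of $\mathrm{BD}(P^*)$ differ by at most $2^{-d/100}$ for every recoding in the family.*

*In particular, a reduction of $\psi^*$ to BD under* (1) *with accuracy $1/20$ has cost $2^{\Omega(d)}$.*

The two adjustments in $\psi^*$ condition on $W$ and on $Z$, and neither determines the other. In the hard instances, a recoding can detect what happens around a value of $W$ or around a value of $Z$, but not how the two are linked.

The same instances show why Assumption 1 concerns full histories. On them, $\psi^*$ equals the sum-product

$$\sum_{w,z}P(w)\,P(z\mid w,R=1)\,\mathbb E[Y\mid z,R=1,X=1],$$

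whose last factor drops the high-dimensional $W$. Its marginal ratios $P(w)/P(w\mid R=1)$ and $q(z)/P(z\mid R=1,X=1)$ are at most $2$, yet it has no efficient reduction.

## 4 Computational Complexity

To separate computation from learning, suppose the sources are given exactly, as sampling circuits. The *approximation problem* is to decide whether $\psi\ge t+\varepsilon$ or $\psi\le t-\varepsilon$, for a given rational $t\in[0,1]$. The input is promised to satisfy one of these and the relevant assumption. All complexity classes below are promise classes.

**Theorem 4 (SZK-completeness).**

1. *For each fixed $m\ge2$, the approximation problem for UCA under Assumption 1 is SZK-complete, with $C$ and $1/\varepsilon$ given in unary. It is already SZK-hard for BD with propensity in $[1/4,3/4]$ and $\varepsilon=1/72$.*
2. *For fixed $C$ and $\varepsilon$, the problem for UCA under Assumption 2 is in SZK, with $m$ unrestricted.*
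3. *For a fixed graph and fixed $\Lambda$ and $\varepsilon$, the problem for any identifiable effect under Assumption 3 is in SZK.*

In this input model, the following three statements are therefore equivalent:

- BD under overlap has a randomized polynomial-time approximation.
- Every fixed-stage UCA under overlap has one.
- $\mathrm{SZK}=\mathrm{BPP}$.

Also, $\mathrm{SZK}\subseteq\mathrm{coAM}$ (Fortnow, 1989). None of these problems is NP-hard under Karp reductions unless the polynomial hierarchy collapses (Boppana et al., 1987).

## 5 Conclusions

Under overlap, passing from back-door adjustment to fixed-stage UCA increases coverage at only polynomial cost, and both problems are SZK-complete. Under weak dependence and at fixed accuracy, the reduction covers every identifiable effect in a fixed graph. With bounded weights alone, it fails on five variables.

Two questions remain open. One is whether the cost in Theorem 1 can be made polynomial in $m$ and $1/\varepsilon$ jointly. The other is which graphs exhibit the obstruction of Theorem 3.

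---

# Supplement

## A Proofs

### A.1 Helper lemmas

A *sampler* for a sub-probability measure $a$ is a randomized program, with access to the sources, that outputs $z$ with probability $a(z)$ and otherwise rejects. Define

$$\Gamma(a,b):=\sum_z\frac{a(z)b(z)}{a(z)+b(z)}.$$

A *$\Gamma$-expansion* of $\psi$ with accuracy $\varepsilon$ is a list of coefficients and samplers, independent of the sources, such that

$$\Bigl|\psi-c_0-\sum_{l\ge1}c_l\,\Gamma(a_l,b_l)\Bigr|\le\varepsilon .$$

Its *size* is a common bound on every $|c_l|$, on the time to write the list, and on the samplers' running times.

The function $\Gamma$ is $1$-Lipschitz in each argument for the $\ell_1$ norm. Rounding coefficients and coin biases to polynomially many bits therefore has negligible effect, and we use real values below.

**Lemma A.1 (From expansions to BD).** *A $\Gamma$-expansion of size $s$ gives a reduction to BD with the same accuracy and cost $\mathrm{poly}(s)$. The recoding runs one sampler once.*

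*Proof.* Complete each $a_l$ and $b_l$ to a probability law by replacing rejection with the symbols $\bot_0$ and $\bot_1$, respectively. This leaves $\Gamma$ unchanged. We may assume $c:=\sum_{l\ge1}|c_l|>0$.

Draw $l$ with probability $|c_l|/c$, and draw $B\sim\mathrm{Bernoulli}(1/4)$. Draw $z$ from $a_l$ if $B=0$ and from $b_l$ if $B=1$. Output

$$Z^*=(l,z),\qquad X^*\sim\mathrm{Bernoulli}\bigl(\tfrac14+\tfrac B2\bigr),\qquad Y^*=\begin{cases}B&\text{if }c_l>0,\\1-B&\text{if }c_l<0.\end{cases}$$

The propensity lies in $[1/4,3/4]$. Given $l$, the law of $z$ is $(3a_l+b_l)/4$, and $P^*(B=1\mid X^*=1,l,z)=b_l/(a_l+b_l)$. If $c_l>0$, the adjustment given $l$ is

$$\sum_z\frac{(3a_l+b_l)\,b_l}{4(a_l+b_l)}=\frac14+\frac12\Gamma(a_l,b_l).$$

If $c_l<0$, it is $\frac34-\frac12\Gamma(a_l,b_l)$. So $\mathrm{BD}(P^*)$ is a known constant plus $\frac1{2c}\sum_lc_l\Gamma(a_l,b_l)$. ∎

**Lemma A.2 (Products at one level).** *Let $\nu$ be a sub-probability measure, and let $x_1,\dots,x_D$ be functions with values in $[0,1]$. Suppose $\nu$ and each $x_i\nu$ have samplers of size $s_0$. Then $\sum_z\nu(z)\prod_ix_i(z)$ has a $\Gamma$-expansion with accuracy $\varepsilon$ and size $(s_02^D/\varepsilon)^{O(1)}$. Each of its samplers makes at most one call to a given sampler.*

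*Proof.* For $S\subseteq\{1,\dots,D\}$, put $x_S=D^{-1}\sum_{i\in S}x_i$. Polarization gives

$$\prod_ix_i=\frac{D^D}{D!}\sum_S(-1)^{D-|S|}x_S^D .$$

The coefficients have total absolute value at most $(2e)^D$. To sample $x_S\nu$, choose $i$ uniformly, reject if $i\notin S$, and otherwise sample $x_i\nu$. It thus suffices to expand $\sum\nu x^D$ for one function $x$.

Let $t_j=(N+j)/(2N)$ for $j=1,\dots,N$, and let $A(x)=\prod_j(1+t_jx)$. Let $B$ be the Taylor polynomial of degree $N-1$ of $x^{D-1}A(x)$ at $1/2$. On the complex circle $|x-1/2|=4$, we have $|x^{D-1}A(x)|\le M:=5^D6^N$. By Cauchy's estimate, the $k$-th Taylor coefficient is at most $M4^{-k}$ in absolute value. Since $A\ge1$ on $[0,1]$,

$$\sup_{x\in[0,1]}\Bigl|x^{D-1}-\frac{B(x)}{A(x)}\Bigr|\le M\sum_{k\ge N}8^{-k}\le2\cdot5^D(3/4)^N .$$

This is at most $\varepsilon(2e)^{-D}$ for some $N=O(D+\log(1/\varepsilon))$.

Partial fractions give $B/A=\sum_j\gamma_j/(1+t_jx)$, where

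$$\gamma_j=\frac{B(-1/t_j)}{\prod_{i\ne j}(1-t_i/t_j)} .$$

The point $-1/t_j$ is within $5/2$ of $1/2$, so the numerator is at most $3M$ in absolute value. The denominator has absolute value at least $(j-1)!(N-j)!/(2N)^{N-1}\ge(4e)^{-N}$. Hence $|\gamma_j|\le2^{O(N+D)}$. Finally,

$$\sum_z\nu\,x\,\frac{B(x)}{A(x)}=\sum_j\frac{\gamma_j}{t_j}\,\Gamma(\nu,\,t_jx\nu),$$

which is the required expansion. ∎

The next lemma is the main step.

**Lemma A.3 (Products along a chain).** *Let $\Omega$ be a random record. Let $H_1,\dots,H_r\in\{0,1\}^d$ be functions of $\Omega$ such that $H_j$ determines $H_{j-1}$; repetitions are allowed. Let $0\le U_j\le U_j'\le1$ be functions of $\Omega$ with $U_j'\ge\eta>0$. Suppose all these can be generated in time $s_0$. Then*

$$\theta:=\mathbb E\Bigl[\prod_{j=1}^r\frac{\mathbb E[U_j\mid H_j]}{\mathbb E[U'_j\mid H_j]}\Bigr]$$

*has a $\Gamma$-expansion with accuracy $\varepsilon$ and size $s_0^{O(1)}\bigl((2rd)^r/(\eta\varepsilon)\bigr)^{O(r)}$. Each sampler draws $\Omega$ at most once.*

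*Proof.* Write

$$p_j(h)=\Pr(H_j=h),\qquad a_j(h)=\mathbb E[U_j'1\{H_j=h\}],\qquad b_j(h)=\mathbb E[U_j1\{H_j=h\}].$$

Then $b_j\le a_j$ and $\eta p_j\le a_j\le p_j$. Let $H_0$ be constant and $U'_0=1$, so that $a_0=p_0=1$. When no argument is shown, these functions are evaluated at $H_j(\Omega)$. Thus $\theta=\mathbb E[\xi]$ with $\xi=\prod_jb_j/a_j\in[0,1]$.

**Step 1: the measures.** Fix a large $L\ge1/\eta$, and set $\lambda_0=1$. Call $\lambda=(\lambda_1,\dots,\lambda_r)$ *admissible* if, for all $j\ge1$,

$$\ln\lambda_j\in L^{-1}\mathbb Z\qquad\text{and}\qquad \lambda_{j-1}/L\le\lambda_j\le L^32^d .$$

Let $N_j$ be the least power of two with $N_j\ge L^j\lambda_j$, and put $c_j=\lambda_j/N_j$. Then

$$1=N_0\le\dots\le N_r,\qquad L^{-j}/2<c_j\le L^{-j}.$$

Use the lengths $\ell_j=\log_2(N_j/N_{j-1})$ in Algorithm 1, and define three kinds of measures on its outputs:

- For $0\le j\le r$, the measure $\nu_j$ runs it at stage $j$ and accepts with probability $c_jU'_j/2$.
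- For $1\le j\le r$, the measure $\tilde\nu_j$ runs it at stage $j$ and accepts with probability $c_jU_j/2$.
- The measure $\rho$ runs it at stage $r$ and always accepts.

Since $\sum_jc_j/2\le1$, the sum $\nu=\sum_{j=0}^r\nu_j$ has a sampler. Each of $\nu_0$, $\tilde\nu_j$ and $(c_r\eta/2)\rho$ is at most $\nu$. Therefore

$$T(\lambda):=\sum_\omega\rho(\omega)\,\frac{\nu_0(\omega)}{\nu(\omega)}\prod_{j=1}^r\frac{\tilde\nu_j(\omega)}{\nu(\omega)}$$

is $2/(c_r\eta)$ times a quantity covered by Lemma A.2, with $D=r+2$.

**Step 2: collisions are negligible.** Generate $\omega\sim\rho$ from $\Omega$ and hash maps $g$. Let $\bar\Omega$ be an independent record, with histories $\bar H_j$. By construction,

$$\frac{\nu_j(\omega)}{\nu_0(\omega)}=\lambda_j\,\mathbb E_{\bar\Omega}\bigl[U'_j(\bar\Omega)\,1\{g_i(\bar H_i)=g_i(H_i)\text{ for all }i\le j\}\bigr].$$

Put $y_j=\lambda_ja_j$ and $S=\sum_{j=0}^ry_j$, noting that $y_0=1$. Separating the event $\bar H_j=H_j$ gives

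$$\nu_j/\nu_0=y_j+e_j,\qquad \tilde\nu_j/\nu_0=\lambda_jb_j+\tilde e_j,\qquad 0\le\tilde e_j\le e_j .$$

Suppose the two records agree at level $i<j$ and differ at level $i+1$. By nesting, they differ at every later level. The hash maps are independent, so the records collide through level $j$ with probability $N_i/N_j$. Hence

$$\mathbb E[e_j\mid\Omega]\le\lambda_j\sum_{i<j}p_i\frac{N_i}{N_j}=\sum_{i<j}\frac{c_j}{c_i}\lambda_ip_i\le\frac{2S}{L\eta}.$$

The $r+1$ ratios in $T(\lambda)$ lie in $[0,1]$. Setting all $e_j$ and $\tilde e_j$ to zero keeps them in $[0,1]$ and changes each by at most $\sum_je_j/S$. So for every admissible $\lambda$,

$$\bigl|T(\lambda)-\mathbb E[\xi\,\chi(y)]\bigr|\le\frac{2r(r+1)}{L\eta},\qquad \chi(y):=\frac{y_1\cdots y_r}{(1+y_1+\dots+y_r)^{r+1}}. \tag{2}$$

**Step 3: summing over scales.** Let $E_0,\dots,E_r$ be standard exponential variables, independent of each other and of $\Omega$. The vector $(E_j/E_0)_{j=1}^r$ has density $r!\,(1+\sum_{j\ge1}y_j)^{-r-1}$. In logarithmic coordinates this density is $r!\,\chi(y)$.

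Let $\lambda_j^*$ be $E_j/(E_0a_j)$, with its logarithm rounded down to $L^{-1}\mathbb Z$. On a lattice cell, $\chi$ is within a factor $e^{(r+1)/L}$ of its value at the lower corner. Consequently

$$r!\,L^{-r}\sum_{\lambda\text{ admissible}}\chi(y)=\bigl(1+O(r/L)\bigr)\Pr(\lambda^*\text{ is admissible}\mid\Omega). \tag{3}$$

Admissibility can fail at index $j$ in two ways.

- Since $a_j\le p_j\le p_{j-1}\le a_{j-1}/\eta$, the event $\lambda_j^*<\lambda_{j-1}^*/L$ requires $E_j/E_{j-1}<2/(L\eta)$. This has probability at most $2/(L\eta)$.
- The event $\lambda_j^*>L^32^d$ requires $E_j/E_0>L$ or $p_j<2^{-d}/L$. Each has probability at most $1/L$.

So $\lambda^*$ is inadmissible with probability at most $4r/(L\eta)$.

There are at most $(LL_0)^r$ admissible vectors, where

$$L_0=d+(r+3)\ln L+1\le10r^2d\,L^{1/(2r)}.$$

Multiply (3) by $\xi$, take expectations, and apply (2). This gives

$$\Bigl|\theta-r!\,L^{-r}\sum_{\lambda\text{ admissible}}T(\lambda)\Bigr|=O\Bigl(\frac{r^2\,r!\,(10r^2d)^r}{\eta\sqrt L}\Bigr).$$

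The error is at most $\varepsilon/2$ for $L=((2rd)^r/(\eta\varepsilon))^{c}$, with $c$ a large absolute constant. Both the number of terms and the factor $2/(c_r\eta)$ are $L^{O(r)}$. Apply Lemma A.2 to each term with accuracy $\varepsilon L^{-O(r)}$. ∎

### A.2 Proof for Theorem 1

Draw $\kappa$ uniformly from $\{1,\dots,m\}$. Draw a record from $Q_\kappa$ and pad it with zeros to $m$ blocks. Let $\Omega$ consist of $\kappa$ and this record, and let $\bar Q$ be the law of the padded record. We apply Lemma A.3 to its prefixes $H_i$, each padded to $d$ bits.

**Part 1.** Set $\eta=\varepsilon/(2m^2C)$. For $i<m$, take

$$U_i=\tfrac\eta2\,1\{\kappa=i\},\qquad U_i'=\tfrac12\bigl(1\{\kappa=i+1\}+\eta\bigr).$$

Take $U_m=Y1\{\kappa=m\}$ and $U_m'=1$. The hypotheses of Lemma A.3 hold with lower bound $\eta/2$, and its ratios are

$$\frac{\eta\,Q_i(h_i)}{Q_{i+1}(h_i)+\eta m\bar Q(h_i)}\quad(i<m),\qquad\qquad \frac{y\,Q_m(h_m)}{m\bar Q(h_m)}.$$

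If every $Q_i(h_i)$ is positive, then

$$\Psi(h_m)=Q_m(h_m)\prod_{i<m}\frac{Q_i(h_i)}{Q_{i+1}(h_i)}.$$

Otherwise $\Psi(h_m)=0$. It follows that

$$m\eta^{1-m}\theta=\mathbb E_\Psi\Bigl[Y\prod_{i<m}\frac{Q_{i+1}(H_i)}{Q_{i+1}(H_i)+\eta m\bar Q(H_i)}\Bigr].$$

By Assumption 1, this differs from $\psi$ by at most

$$\eta m\sum_{i<m}\mathbb E_\Psi\Bigl[\frac{\bar Q(H_i)}{Q_{i+1}(H_i)}\Bigr]\le\eta m^2C=\frac\varepsilon2 .$$

Apply Lemma A.3 with $r=m$ and accuracy $\varepsilon\eta^{m-1}/(2m)$, and then Lemma A.1. Since $m\le d$, the cost is $(2dC/\varepsilon)^{O(m^2)}$.

**Part 2.** We expand the weight so that each term involves only a few stages. Consider records in $\mathcal S$ with positive $Q_m$-probability. With $\pi_0=1$, they satisfy

$$\varrho_i:=\frac{Q_i(h_i)}{Q_{i+1}(h_i)}=\frac{\pi_i}{\pi_{i-1}}\in[C^{-2},C^2],\qquad \Bigl|\sum_{i<m}\ln\varrho_i\Bigr|=|\ln\pi_{m-1}|\le\ln C .$$

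Moreover,

$$\psi=\mathbb E_{Q_m}\Bigl[1_{\mathcal S}\,Y\exp\Bigl(\sum_{i<m}\ln\varrho_i\Bigr)\Bigr].$$

For a large absolute constant $c$, set

$$D=\lceil c\ln(2C/\varepsilon)\rceil,\qquad J=\lceil(2mC/\varepsilon)^{cD}\rceil,\qquad\eta=J^{-2}.$$

The polynomial $e_D(x)=\sum_{k\le D}x^k/k!$ is within $\varepsilon/8$ of $e^x$ for $|x|\le1+\ln C$. Define

$$f_i(h_i)=\frac1J\sum_{t\in\{1/J,2/J,\dots,1\}}\frac{Q_i(h_i)-Q_{i+1}(h_i)}{tQ_i(h_i)+(1-t)Q_{i+1}(h_i)+\eta m\bar Q(h_i)}.$$

Without the term $\eta m\bar Q$, this is a Riemann sum for

$$\ln\varrho_i=\int_0^1\frac{\varrho_i-1}{1+t(\varrho_i-1)}\,dt .$$

The integrand is bounded by $C^2$ and its derivative by $C^4$. In particular, $|f_i|\le C^2$ on all the records considered.

Call a record *good* if $\bar Q(h_i)\le JQ_{i+1}(h_i)$ for all $i<m$. On good records, the added term changes each denominator by a relative amount of at most $mC^2/J$. Hence $|f_i-\ln\varrho_i|\le2mC^4/J$.

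By Assumption 1, the other records have $\Psi$-probability at most $mC/J$. By Assumption 2, those in $\mathcal S$ have $Q_m$-probability at most $mC^2/J$. On them, $|e_D(\sum_if_i)-\pi_{m-1}|\le4(mC^2)^D$. The choice of $J$ now gives

$$\Bigl|\psi-\mathbb E_{Q_m}\Bigl[1_{\mathcal S}\,Y\,e_D\Bigl(\sum_{i<m}f_i\Bigr)\Bigr]\Bigr|\le\frac\varepsilon2 .$$

Each fraction in $f_i$ is $\eta^{-1}$ times a difference of two ratios of the kind in Lemma A.3. They have

$$U'=\tfrac12\bigl(t\,1\{\kappa=i\}+(1-t)1\{\kappa=i+1\}+\eta\bigr),$$

and $U$ equal to $\frac\eta21\{\kappa=i\}$ or $\frac\eta21\{\kappa=i+1\}$.

Expand $e_D$, and sort the factors of each term by stage. Append a last level $H_m$ with $U=1_{\mathcal S}Y1\{\kappa=m\}$ and $U'=1$. We obtain $J^{O(D)}$ chain products, each with $r\le D+1$ and with coefficient at most $mJ^D$ in absolute value. Apply Lemma A.3 to each with accuracy $\varepsilon J^{-O(D)}$, and then Lemma A.1. The cost is $(2dC/\varepsilon)^{O(D^3)}$. ∎

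### A.3 Proof for Theorem 2

Constants in this proof depend on the graph and $\Lambda$. We use the completeness of the identification algorithm (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). For positive $P$, an identifiable $P(y\mid\mathrm{do}(x))$ is obtained from $P$ by a fixed finite sequence of three operations:

- marginalizing a kernel;
- dividing two of its marginals to form a conditional;
- multiplying kernels over disjoint sets of variables.

Let $\nu=\prod_iP(v_i)$ and $f=P/\nu$. Represent each kernel by its density with respect to the $\nu$-marginal of its random variables. The three operations become averaging coordinates under $\nu$, division and multiplication. They produce $F=P(y\mid\mathrm{do}(x))/P(y)$, and

$$\psi=\frac{\mathbb E_\nu[1\{X=x\}\,YF]}{\mathbb E_\nu[1\{X=x\}]}.$$

The last denominator is at least $\Lambda^{-2}$. So $\psi$ is the output of a fixed computation on functions of $v$. It starts from $f$, $Y$ and $1\{X=x\}$, and it uses products, averages and reciprocals. For a constant $M$, all intermediate functions are at most $M$, and all inverted functions are at least $1/M$.

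Replace each reciprocal $1/g$ by

$$\frac1{2M}\sum_{k<N}\Bigl(1-\frac g{2M}\Bigr)^k .$$

On $[1/(2M),2M]$ the error is $e^{-\Omega(N)}$. Each exact operation is Lipschitz in the supremum norm near its inputs. By induction over the computation, the final error is at most $\varepsilon/2$ for some $N=O(\log(2/\varepsilon))$.

Define a *diagram of degree $D$* to be a function

$$v\mapsto\mathbb E\Bigl[\prod_{l=1}^Dx_l(v^{(l)})\Bigr].$$

Here each $x_l$ is one of $f/\Lambda$, $Y$ and $1\{X=x\}$. Each record $v^{(l)}$ is assembled coordinatewise from $v$ and from independent draws from $\nu$, and the expectation is over those draws. Diagrams are closed under averaging. They are also closed under products, by using separate draws for the two factors.

Expand the modified computation. Each of the boundedly many reciprocals multiplies the degree, and the logarithms of the number and size of the coefficients, by $O(N)$. The result is a linear combination of fully averaged diagrams of degree $N^{O(1)}$. The number and size of its coefficients are $\exp(N^{O(1)})$.

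Each such diagram has the form $\sum\nu'\prod_lx_l$, where $\nu'$ is the product law of the coordinates that occur in it. The samplers required by Lemma A.2 are as follows.

- For $\nu'$, take each coordinate from a separate record.
- For $(f(v^{(l)})/\Lambda)\,\nu'$, take the coordinates of $v^{(l)}$ from one common record and the others from separate records. Accept with probability $1/\Lambda$.
- For any other factor, sample $\nu'$ and accept with probability equal to that factor.

Lemmas A.2 and A.1 finish the proof. ∎

### A.4 Proof for Theorem 3

**Step 1: two gadgets.** For $s\in\{0,1\}$, gadget $s$ has six vertices $w_j,w'_j,z_j$, where $j=0,1$. For each $j$ it has the following four records, which we call *edges*.

| $(W,R,Z,X,Y)$ | Mass |
|---|---|
| $(w_j,0,0^d,0,0)$ | $3/10$ if $j=s$, otherwise $1/10$ |
| $(w_j,1,z_j,0,0)$ | $1/10$ |
| $(w'_j,1,z_j,1,j)$ | $1/10$ |
| $(w'_j,0,0^d,0,0)$ | $1/10$ |

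The *type* of an edge is its mass together with $(R,X,Y)$. The constant $0^d$ is not a vertex.

A set of edges with no vertex-disjoint pair is empty, a single edge, or two edges that share a vertex. The table shows that both gadgets have the same list of edge types. They also have the same lists of type pairs meeting at a $W$-vertex and at a $Z$-vertex.

Let $N=\lfloor2^{d/3}\rfloor$. Let $P_s$ be the uniform mixture of $N$ copies of gadget $s$, with all $6N$ vertices labeled independently and uniformly in $\{0,1\}^d$. With probability $1-o(1)$ the labels are distinct. In that case (1) holds. Under $q$, the copies of $z_s$ have total mass $3/5$, and those of $z_{1-s}$ have total mass $2/5$. Treated units at $z_j$ have $Y=j$. Hence $\psi^*(P_s)=(2+s)/5$.

**Step 2: the laws come from SCMs.** Put $q(w,z,x,y)=P_s(w)P_s(z,x,y\mid w,R=1)$. Take independent latent variables $U_Z,U_X,U_Y$.

When $R=1$, the mechanisms for $Z,X,Y$ use these latents to realize $q(z)$, $q(x\mid z)$ and $q(y\mid z,x)$. When $R=0$, they output zeros. The mechanism for $W$ reads all three latents, computes the values $(z,x,y)$ that would occur under $R=1$, and draws from $q(w\mid z,x,y)$. Finally, $R$ is drawn from $P_s(R\mid W)$. This SCM is compatible with $\mathcal G^*$ and induces $P_s$.

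**Step 3: a smooth version of BD.** Let $\gamma=2^{-d/100}/16$. For $u=(u_{xy})\in\mathbb R_{\ge0}^4$, write $|u|=\sum u_{xy}$ and define

$$\varphi(u)=\frac{|u|\,u_{11}}{u_{10}+u_{11}+\gamma|u|}.$$

For a measure $O$ on recoded records, let $O(z)\in\mathbb R_{\ge0}^4$ be its masses at $Z^*=z$, and put $\Phi(O)=\sum_z\varphi(O(z))$. The propensity bound gives $|\Phi(P^*)-\mathrm{BD}(P^*)|\le4\gamma$.

The function $\varphi$ is homogeneous of degree one. For some $K=O(\gamma^{-3})$, its first partial derivatives are bounded by $K$ and its second partial derivatives by $K/|u|$. Thus $\Phi$ is $K$-Lipschitz in $\ell_1$. For nonnegative vectors $u,a,b$, we also have

$$\begin{aligned}|\varphi(u+a+b)-\varphi(u+a)-\varphi(u+b)+\varphi(u)|&\le\min\Bigl\{2K|b|,\frac{K|a||b|}{|u|}\Bigr\}\\&\le\frac{4K|a||b|}{|a|+|u|}.\end{aligned} \tag{4}$$

**Step 4: replacing one copy.** Fix a recoding. We may assume that it draws exactly $k\le2^{d/100}$ records. We pass from $P_0$ to $P_1$ by replacing one gadget copy at a time, and we bound the change in $\mathbb E\,\Phi(P^*)$. The expectation is over the labels.

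Choose the copy to be replaced, and reserve $M=\lfloor N^{1/3}\rfloor$ other copies. Condition on all labels outside these $M+1$ copies. Split the output law by the number of draws that land in them:

$$P^*=O_0+\sum_eF_e+O_2 .$$

Here $O_0$ corresponds to no such draw and $O_2$ to at least two. The measure $F_e$ corresponds to exactly one such draw, at edge $e$.

The measure $O_0$ does not depend on these copies. The measure $F_e$ is a fixed function of the type and labels of $e$, and its total mass is at most $k/N$. The mass of $O_2$ is at most $k^2(M+1)^2/N^2$.

Let $B$ be $O_0$ plus the sum of $F_e$ over all reserved edges. For a set $A$ of edges of the copy being replaced, define

$$I(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\Phi\Bigl(B+\sum_{e\in A'}F_e\Bigr).$$

Möbius inversion gives $\Phi(P^*-O_2)=\sum_AI(A)$, a sum of $2^8$ terms.

Suppose first that $A$ has no vertex-disjoint pair. Then $\mathbb E\,I(A)$ depends only on the types of its edges and on the kind of vertex they share. By Step 1, the sum of these expectations is the same for both gadgets.

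Now suppose that $A$ contains vertex-disjoint edges $e$ and $e'$. Then $I(A)$ is a signed sum of at most $2^6$ second differences in $F_e$ and $F_{e'}$. By (4),

$$|I(A)|\le2^8K\sum_z|F_{e'}(z)|\,\frac{|F_e(z)|}{|F_e(z)|+|B(z)|}.$$

Each reserved copy contains an edge of the same type as $e$. Call these $e_1,\dots,e_M$, so that $|B(z)|\ge\sum_i|F_{e_i}(z)|$. The edges $e',e,e_1,\dots,e_M$ share no vertices. Hence $F_e,F_{e_1},\dots,F_{e_M}$ are independent and identically distributed, and they are independent of $F_{e'}$. By symmetry,

$$\mathbb E\,\frac{|F_e(z)|}{|F_e(z)|+\sum_i|F_{e_i}(z)|}\le\frac1{M+1}.$$

Therefore $\mathbb E|I(A)|=O(Kk/(NM))$.

One replacement thus changes $\mathbb E\,\Phi(P^*)$ by $O(Kk/(NM)+Kk^2M^2/N^2)$. Summing over the $N$ replacements gives

$$|\mathbb E\,\Phi(P_0^*)-\mathbb E\,\Phi(P_1^*)|=O(Kk^2N^{-1/3}).$$

**Step 5: fixing the labels.** Relabeling one copy changes $P_s^*$ by at most $2k/N$ in $\ell_1$. The Efron–Stein inequality gives $\mathrm{Var}\,\Phi(P_s^*)\le2K^2k^2/N$. By Chebyshev's inequality, $\Phi(P_s^*)$ is within $KkN^{-1/3}$ of its mean except with probability at most $2N^{-1/3}$.

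Since $N^{-1/3}=O(2^{-d/9})$, a union bound gives distinct labels for which this holds for both values of $s$ and every recoding in the family. Also,

$$Kk^2N^{-1/3}=O(2^{5d/100-d/9})=o(2^{-d/100}).$$

For those labels and large $d$, every recoding in the family satisfies

$$|\mathrm{BD}(P_0^*)-\mathrm{BD}(P_1^*)|\le8\gamma+o(2^{-d/100})\le2^{-d/100}.$$

Finally, consider a reduction with accuracy $1/20$. Either it uses more than $2^{d/100}$ records, or $1/5\le1/10+|\beta|\,2^{-d/100}$. In both cases its cost is $2^{\Omega(d)}$. ∎

### A.5 Proof for Theorem 4

We use two published SZK-complete problems. In each, the input is a pair of sampling circuits.

- *Statistical Difference* (Sahai and Vadhan, 2003): decide whether their total variation distance is at least $2/3$ or at most $1/3$.
- *Entropy Difference* (Goldreich and Vadhan, 1999): decide which has larger Shannon entropy, given that the entropies differ by at least one bit.

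For probability laws $a,b$, put $\mu=(a+b)/2$ and $u=(a-b)/(a+b)$. Then

$$\mathrm{TV}(a,b)=\mathbb E_\mu|u|,\qquad 1-2\Gamma(a,b)=\mathbb E_\mu[u^2]. \tag{5}$$

**Hardness.** By (5), $\mathrm{TV}\ge2/3$ implies $\Gamma\le5/18$, and $\mathrm{TV}\le1/3$ implies $\Gamma\ge1/3$. The recoding of Lemma A.1 with one negative coefficient has $\mathrm{BD}=3/4-\Gamma/2$. This is at least $22/36$ in the first case and at most $21/36$ in the second. Take $t=43/72$ and $\varepsilon=1/72$.

This BD is a two-stage UCA with $C=4$, with sources $Q_1=P^*(Z^*)1\{X^*=1\}$ and $Q_2=P^*$. Prepending constant stages gives every $m\ge2$.

**Membership.** In each of the three settings, the proofs above construct a polynomial-size $\Gamma$-expansion of $\psi$ with accuracy $\varepsilon/8$. Substitute the source circuits into its samplers, and complete the samplers to probability laws as in Lemma A.1.

For one pair $a,b$, let $h(\tau)$ be the entropy in nats of the mixture

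$$\tfrac{1+\tau}2\,a+\tfrac{1-\tau}2\,b=\mu\,(1+\tau u).$$

For $|\tau|\le1/2$, (5) gives

$$\begin{aligned}2h(0)-h(\tau)-h(-\tau)&=\mathbb E_\mu\bigl[(1+\tau u)\ln(1+\tau u)+(1-\tau u)\ln(1-\tau u)\bigr]\\&=\tau^2\bigl(1-2\Gamma(a,b)\bigr)+O(\tau^4).\end{aligned}$$

Choose $\tau$ to be a sufficiently small inverse-polynomial dyadic number. Then $\psi-t$ is within $\varepsilon/4$ of a constant plus a linear combination of the entropies, in bits, of polynomially many circuits. The constant, the coefficients and the entropies are all polynomially bounded.

Multiply this expression by a sufficiently large polynomial, and round the constant and the coefficients to integers. The result is at least $1$ if $\psi\ge t+\varepsilon$ and at most $-1$ if $\psi\le t-\varepsilon$.

Entropy is additive over independent copies, and an integer constant is the entropy of that many uniform bits. Collect the positive terms into one product circuit and the negative terms into another. This is an instance of Entropy Difference with the same answer. ∎
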